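# Preconditioning Is Near-Minimax under All Covariate Shifts Whenever Any Efficient Estimator Is, Assuming Bipartite Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression under covariate shift with an ellipsoidal constraint, a linear preconditioner attains the minimax risk up to a constant. For other constraints one expects nonlinear algorithms to take its place. We show that efficient ones cannot, assuming the bipartite planted clique conjecture for algorithms with advice. Our setting has Gaussian data, known source and target covariances, and an arbitrary symmetric convex constraint $W\subset\mathbb R^d$. We prove that every polynomial-time estimator exceeds the minimax risk, on some shift, by a factor of at least $d^{-o(1)}\max_{N\le d}\tau_N/\tau_{\lceil\sqrt N\rceil}$, where $\tau_N$ is the type 2 constant of $W$ computed with $N$ vectors. Consequently, if some polynomial-time estimator is within $d^{o(1)}$ of minimax on all shifts, then so is a preconditioned estimator. For symmetric vector norms and orthogonally invariant matrix norms, this gives a necessary and sufficient condition for efficient near-minimax estimation. For $\ell_p$ and Schatten-$p$ balls the threshold is $p=2$.

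## 1 Introduction

Under covariate shift, a model is trained on one input distribution and evaluated on another. In linear regression the shift is described by a source covariance $S$ and a target covariance $T$. Suppose the parameter lies in an ellipsoid and the signal-to-noise ratio is bounded. Then a fixed matrix applied to $\frac1n\sum_i x_iy_i$ is minimax up to a constant for every pair $(S,T)$ (Lei et al., 2021; Pathak et al., 2024; Liu et al., 2025). Anonymous (n.d.), the starting point of this paper, uses this *preconditioned estimator* to explain the success of SGD: accelerated SGD acts like one particular preconditioner, and is optimal when that preconditioner suits the target.

This explanation appears tied to ellipsoids. On the $\ell_1$ ball, linear estimators lose a polynomial factor even without shift, and efficient nonlinear estimators remove the loss (Donoho et al., 1990; Zhang, 2013). One might hope that a suitable penalty, mirror map or adaptive optimizer would likewise handle every shift. We therefore ask:

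*Is there a constraint set on which some efficient algorithm is near-minimax for all covariate shifts, while preconditioning is not?*

We answer no, for all symmetric convex bodies, under the bipartite planted clique conjecture (Assumption 2). Throughout, near-minimax means within a factor $d^{o(1)}$. The answer has two parts.

First, Section 4 proves a computational lower bound for every body, in terms of the growth of its type 2 constants. The same constants control the loss of preconditioning. Hence, if preconditioning loses a factor $d^a$ on some shift, every polynomial-time estimator loses $d^{a/(4\lceil\log_2(2/a)\rceil)-o(1)}$ on some shift.

Second, Section 5 turns this implication into an equivalence for symmetric vector norms and orthogonally invariant matrix norms, where a good preconditioner can be computed efficiently.

The lower bound is the technical core. A hardness reduction is usually free to design its parameter set. Here the set is given and has no assumed structure, so the hard problem must be found inside it.

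## 2 Related Work

**Optimality of linear estimators.** Donoho et al. (1990) treat quadratically convex orthosymmetric sets in the sequence model. Juditsky and Nemirovski (2018) prove near-optimality on ellitopes for arbitrary designs and quadratic losses. Our Proposition 1 adapts their argument and serves only as a tool. Neykov (2025) gives efficient near-minimax estimators under Euclidean loss for type 2 bodies that admit approximate quadratic maximization. Without shift, type 2 is not needed for efficiency: see Zhang (2013) for the $\ell_1$ ball and Neykov (2026) for symmetric norm balls. We show that it becomes necessary, up to $d^{o(1)}$, once all shifts are allowed.

**Computational lower bounds.** Zhang et al. (2014) prove a statistical–computational gap for regression under a nonconvex sparsity constraint. Neykov (2025, Appendix G) constructs a particular convex body on which minimax estimation is conditionally hard. Closest in spirit is Bhattiprolu et al. (2021), who show that a slowly growing type 2 constant is needed to approximately maximize quadratic forms over a body. That does not directly imply hardness of estimation, since an estimator receives data about the parameter and never has to compute its own risk.

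Our reduction borrows two ideas. One is to hide a clique in a covariance matrix (Berthet and Rigollet, 2013). The other is to convert bits into Gaussians (Ma and Wu, 2015; Brennan et al., 2018). The geometric tools come from the local theory of Banach spaces (Milman and Pisier, 1986; Pisier, 1989).

## 3 Problem Formulation and Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|w\|_T^2=w^\top Tw$, and $L=\log(2d)$. The symbol $\lesssim$ hides universal constants. The letter $g$ denotes a standard Gaussian vector. The Gaussian width of a set $K$ is $\omega(K)=\mathbb E\sup_{v\in K}\langle g,v\rangle$. A *body* is a compact, convex, origin-symmetric set $W\subset\mathbb R^d$ with nonempty interior. Its norm is $\|\cdot\|_W$ and the dual norm is $\|\cdot\|_{W^\circ}$. Asymptotic statements concern a sequence of bodies $W_d$, with $d\to\infty$ along any infinite set.

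### 3.1 Linear Regression under Covariate Shift

An *instance* is a triple $(S,T,n)$ with $S,T\succeq0$ and $T\ne0$ that satisfies Assumption 1. We observe $n$ independent source samples
$$x_i\sim\mathcal N(0,S),\qquad y_i=\langle x_i,w^*\rangle+\epsilon_i,$$
where $\epsilon_i\sim\mathcal N(0,1)$ is independent of $x_i$. The worst-case target excess risk and the minimax risk are
$$\mathcal R(\hat w)=\sup_{w^*\in W}\mathbb E\|\hat w-w^*\|_T^2,\qquad \mathcal R^*=\inf_{\hat w}\mathcal R(\hat w).$$
Estimators know $S$ and $T$, may be randomized, and may output points outside $W$.

### 3.2 Assumptions

**Assumption 1 (Bounded signal).** $\|w\|_S^2\le1$ for all $w\in W$.

We call an algorithm *efficient* if it is randomized and runs in polynomial time with polynomially long advice. For an estimator, the input is $S$, $T$ and the sample, and the advice may depend arbitrarily on $W_d$. As is usual in Gaussian average-case reductions, real arithmetic, Gaussian sampling and density evaluation have unit cost. Tests and estimators use the same model.

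The problem $\mathrm{BPC}(m,q,\kappa,s)$ is to distinguish two laws on $m\times q$ sign matrices. Under the null, the entries are independent and uniform. Under the alternative, a uniformly random $\kappa\times s$ submatrix is overwritten with ones.

**Assumption 2 (Bipartite planted clique).** Let $m,q\to\infty$ along any sequence on which they are polynomially related, with $\kappa=o(\sqrt m)$ and $s=o(\sqrt q)$. No efficient test solves $\mathrm{BPC}(m,q,\kappa,s)$ with error probabilities tending to zero.

**Remark 1.** This is the bipartite case of Conjecture 2.3 of Brennan and Bresler (2020), stated for algorithms with advice. They support it with low-degree and statistical query lower bounds. Advice is needed because an arbitrary sequence of bodies need not be computable.

### 3.3 Minimax Optimality

**Definition 1 (Minimax ratio).** For an estimator $\mathcal A$, let $\rho(\mathcal A,W)=\sup\mathcal R(\mathcal A)/\mathcal R^*$, where the supremum is over all instances. We call $\mathcal A$ *near-minimax* if $\rho(\mathcal A,W_d)=d^{o(1)}$.

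**Definition 2 (Type 2 constants).** Let
$$\tau_N^2=\max\Big\{\mathbb E\Big\|\sum_{i=1}^Ng_iv_i\Big\|_W^2:\ \sum_{i=1}^N\|v_i\|_W^2\le1\Big\},$$
and define
$$\tau(W)=\sup_N\tau_N,\qquad \Gamma(W)=\max_{N\le d}\frac{\tau_N}{\tau_{\lceil\sqrt N\rceil}}.$$

Ellipsoids have $\tau=\Gamma=1$. The $\ell_p$ ball with $1\le p\le2$ has $\tau_N\asymp N^{1/p-1/2}$ for $N\le d$.

#### 3.3.1 Linear Preconditioned Estimator

For $A\in\mathbb R^{d\times d}$, let
$$\hat w_A=A\cdot\frac1n\sum_{i=1}^nx_iy_i .$$
This is the estimator in equation (6) of Anonymous (n.d.), with the fixed factors absorbed into $A$. It is one preconditioned gradient step from the origin. Let $\rho_{\rm pre}(W)$ be the supremum over instances of $\inf_A\mathcal R(\hat w_A)/\mathcal R^*$.

**Proposition 1.** *Every body satisfies $\rho_{\rm pre}(W)\lesssim\tau(W)^2$.*

## 4 Target Excess Risk Lower Bound for Efficient Estimators

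**Theorem 2 (Lower bound for every body).** *Suppose Assumption 2 holds. Let $(W_d)$ be any sequence of bodies and $\mathcal A$ any efficient estimator. For every $\varepsilon>0$ and all sufficiently large $d$,*
$$\rho(\mathcal A,W_d)\ \ge\ d^{-\varepsilon}\,\Gamma(W_d).$$

The square root in the definition of $\Gamma$ comes from the planted clique threshold. A set of about $\sqrt N$ coordinates can be hidden among $N$. The ratio $\tau_N/\tau_{\lceil\sqrt N\rceil}$ measures how much smaller, in the norm of $W$, such a hidden direction can be than a dense one.

The proof faces three difficulties.

1. *A general body has no coordinates.* We extract a biorthogonal system in which sparse random sums have small norm, while the image of the whole body has small Gaussian width.
2. *The body may contain many directions longer than the planted one.* These would inflate the minimax risk and erase the gap. We use the source covariance to confine the error near a random section, on which the planted direction is nearly the longest.
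3. *The reduction must generate data from a parameter it does not know.* Padding the biclique with random columns gives a noisy copy of its support at no cost. This copy is enough to simulate the sample.

**Remark 2 (Scope).** The theorem covers every efficient way of using the target, including penalized regression and mirror descent with tuning based on $T$. Time spent processing $S$ and $T$ is counted. We do not prove hardness after unlimited preprocessing of these matrices.

### 4.1 Efficient Estimators versus Preconditioners

**Theorem 3.** *Suppose Assumption 2 holds. For every sequence of bodies $(W_d)$, every efficient estimator $\mathcal A$ and every fixed integer $k\ge1$,*
$$\rho_{\rm pre}(W_d)\ \lesssim\ \tau(W_d)^2\ \le\ \rho(\mathcal A,W_d)^{2k}\,d^{\,2^{-k}+o(1)}.\tag{1}$$
*In particular:*

1. *If some efficient estimator is near-minimax, then $\rho_{\rm pre}(W_d)=d^{o(1)}$.*
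2. *If $\rho_{\rm pre}(W_d)\ge d^a$ for a fixed $a\in(0,1]$, then every efficient estimator has*
$$\rho(\mathcal A,W_d)\ge d^{\,a/(4\lceil\log_2(2/a)\rceil)-o(1)}.$$

**Remark 3.** Both ratios are worst cases over shifts, so an efficient nonlinear method can still be much better on a particular shift. For a general body, part 1 shows that a good preconditioner exists. It does not give an algorithm for finding it.

## 5 Optimality Analysis

Call a body *invariant* in either of two cases:

- its norm is unchanged by permutations and sign changes of the coordinates;
- it is a set of $\sqrt d\times\sqrt d$ matrices, and its norm is unchanged by left and right orthogonal multiplication.

**Theorem 4 (Characterization).** *For invariant bodies, an efficient algorithm computes a preconditioner $A$ with $\mathcal R(\hat w_A)\lesssim L^6\tau(W)^2\,\mathcal R^*$ on every instance. Under Assumption 2, the following are equivalent for a sequence of invariant bodies:*

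1. *some efficient estimator is near-minimax;*
2. *some efficient preconditioned estimator is near-minimax;*
3. $\tau(W_d)=d^{o(1)}$.

The logarithmic factor in the exponent of Theorem 3 disappears when we take the worst case over the sections of one space.

**Corollary 5 (Sections of a normed space).** *Let $\mathcal X$ be an infinite-dimensional normed space, and define $\tau_N(\mathcal X)$ as in Definition 2 with a supremum. The limit $\gamma=\lim_N\log\tau_N(\mathcal X)/\log N$ exists. The unit ball of every $d$-dimensional subspace has $\rho_{\rm pre}\le d^{2\gamma+o(1)}$. Under Assumption 2, there are $d$-dimensional subspaces on whose unit balls every efficient estimator has ratio at least $d^{\gamma/2-o(1)}$.*

Over such a family, efficient algorithms can at best reduce the loss of preconditioning to its fourth root.

### 5.1 Separations

**Corollary 6.** *Fix $p\in[1,\infty]$. If $p\ge2$, efficient preconditioned estimators have polylogarithmic ratio on the $\ell_p$ and Schatten-$p$ balls. If $p<2$ and Assumption 2 holds, every efficient estimator has ratio at least $j^{\frac1{2p}-\frac14-o(1)}$ on the $\ell_p$ ball in $\mathbb R^j$ and on the Schatten-$p$ ball of $j\times j$ matrices.*

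By comparison, in-sample prediction over the $\ell_1$ ball admits a polynomial-time estimator with ratio $O(\log d)$ for every fixed design (Zhang, 2013).

## 6 Conclusion

Under the bipartite planted clique conjecture, preconditioning is near-minimax for all covariate shifts on every symmetric convex body where any efficient estimator is. We do not claim that our exponents are optimal. It remains open whether the logarithm in Theorem 3 is necessary, and whether the ordinary planted clique conjecture suffices.

## References

Anonymous (n.d.). Generalization analysis of SGD in linear regression under covariate shift: A view from preconditioning. Manuscript under double-blind review.

Q. Berthet and P. Rigollet (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

V. Bhattiprolu, E. Lee and A. Naor (2021). A framework for quadratic form maximization over convex sets through nonconvex relaxations. *STOC*.

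M. Brennan and G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*; arXiv:2005.08099.

M. Brennan, G. Bresler and W. Huleihel (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

D. Donoho, R. Liu and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.*

Y. Gordon (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.*

A. Juditsky and A. Nemirovski (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*

Q. Lei, W. Hu and J. Lee (2021). Near-optimal linear regression under distribution shift. *ICML*.

Y. Liu, H. Zhang, Q. Chen and C. Fang (2025). Optimal algorithms in linear regression under covariate shift: On the importance of precondition. arXiv:2502.09047.

Z. Ma and Y. Wu (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.*

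V. Milman and G. Pisier (1986). Banach spaces with a weak cotype 2 property. *Israel J. Math.*

M. Neykov (2025). Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714.

M. Neykov (2026). Fast near-optimal estimation over symmetric norm balls. arXiv:2606.01554.

A. Pajor and N. Tomczak-Jaegermann (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*.

R. Pathak, M. Wainwright and L. Xiao (2024). Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Ann. Statist.*

G. Pisier (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

D. Spielman and N. Srivastava (2012). An elementary proof of the restricted invertibility theorem. *Israel J. Math.*

N. Tomczak-Jaegermann (1979). Computing 2-summing norm with few vectors. *Ark. Mat.*

J. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*

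L. Zhang (2013). Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Ann. Statist.*

Y. Zhang, M. Wainwright and M. Jordan (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

## A Proofs of the Lower Bound in Section 4

Section A.1 lists the published results we use. Sections A.2 and A.3 build the geometry. Sections A.4 and A.5 construct the instance and bound its minimax risk. Sections A.6 and A.7 prove Theorems 2 and 3.

### A.1 Preliminaries

**(F1) Few vectors** (Tomczak-Jaegermann, 1979). In dimension $d$, $\tau(W)\lesssim\tau_d$.

**(F2) K-convexity** (Pisier, 1989, Chapter 2). If $\psi(g)$ takes values in a $d$-dimensional normed space $\mathcal X$, then
$$\mathbb E\Big\|\sum_ig_i\,\mathbb E[g_i\psi(g)]\Big\|_{\mathcal X}^2\lesssim L^2\,\mathbb E\|\psi(g)\|_{\mathcal X}^2 .$$

**(F3) Restricted invertibility** (Spielman and Srivastava, 2012). If $z_1,\dots,z_{N'}\in\mathbb R^j$ satisfy $\sum_i z_iz_i^\top=I$, then some $\max\{1,\lfloor j/4\rfloor\}$ of them form a matrix whose least singular value is at least $\frac12\sqrt{j/N'}$. For $j<4$, take the longest vector.

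**(F4) Low $M^*$ estimate** (Pajor and Tomczak-Jaegermann, 1986). Let $K\subset\mathbb R^{2D}$ be a body and $E$ a uniformly random $D$-dimensional subspace. With probability $1-o(1)$ as $D\to\infty$, every $v\in K\cap E$ satisfies $\|v\|\lesssim\omega(K)/\sqrt D$.

**(F5) Chevet's inequality** (Gordon, 1985). If $G$ is an $m\times D$ standard Gaussian matrix and $K$ lies in the Euclidean ball of radius $r$, then $\mathbb E\sup_{\alpha\in K}\|G\alpha\|\le r\sqrt m+\omega(K)$.

By Jensen's inequality, replacing independent standard Gaussians by uniform signs increases the $L_1$ or $L_2$ norm of a seminorm by at most $\sqrt{\pi/2}$. We also use
$$1\le\tau_N\le\tau_{N+1},\qquad\tau_N\le\sqrt N,\qquad\tau_{jk}\le\sqrt{\pi/2}\,\tau_j\tau_k.\tag{2}$$
The middle bound is Cauchy–Schwarz. For the last, split the Gaussian sum into $j$ blocks of $k$ terms and multiply the blocks by independent signs, which preserves the law. Apply $\tau_j$ to the signs and then $\tau_k$ within each block.

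### A.2 Coordinates in an Arbitrary Body

**Lemma 1.** *For every $N\le d$ there are $1\le\nu\le N$, vectors $u_1,\dots,u_\nu\in W$ and a matrix $U\in\mathbb R^{\nu\times d}$ such that*
$$Uu_i=e_i\ \ (i\le\nu),\qquad\omega(UW)\lesssim L^2\sqrt\nu/\tau_N.$$
*Moreover, $\nu\gtrsim\tau_N^2/L^4$.*

*Proof.* Take vectors $v_i$ attaining $\tau_N$. Replace each nonzero $v_i$ by $n_i=\lceil N\|v_i\|_W^2\rceil$ copies of $v_i/\sqrt{n_i}$. This preserves the law of the Gaussian sum. We obtain a matrix $Y$ of rank at most $N$ with $\mathbb E\|Yg\|_W^2=\tau_N^2$. It has $N'\le2N$ columns $Y_i$, each with $\|Y_i\|_W\le N^{-1/2}$.

By duality there is $\psi$ with $\mathbb E\|\psi(g)\|_{W^\circ}^2=1$ and $\mathbb E\langle\psi(g),Yg\rangle=\tau_N$. Put $M=\mathbb E[g\,\psi(g)^\top]$. Then $\operatorname{tr}(MY)=\tau_N$, and (F2) gives
$$\omega(MW)=\mathbb E\|M^\top g\|_{W^\circ}\lesssim L.$$

The singular values $\lambda_1\ge\lambda_2\ge\cdots$ of $MY$ sum to at least $\tau_N$, and at most $N$ are nonzero. Since $\sum_{j\le N}1/j\lesssim L$, some $j\le N$ has $\lambda_j\gtrsim\tau_N/(jL)$. Let the rows of $P$ be the first $j$ left singular vectors, each divided by its singular value. Then $\|P\|=1/\lambda_j$ and $(PMY)(PMY)^\top=I_j$.

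Apply (F3) to the columns of $PMY$. It selects $\nu\asymp j$ indices, with $\nu\le j$. For these indices let $u_i=\sqrt N\,Y_i\in W$. The matrix $O=PM[u_1,\dots,u_\nu]$ has least singular value at least $\sqrt{j/8}$. Set $U=O^+PM$, where $O^+$ is the pseudoinverse. Then $Uu_i=e_i$. A linear map multiplies Gaussian width by at most its operator norm, so
$$\omega(UW)\le\|O^+\|\,\|P\|\,\omega(MW)\lesssim\frac1{\sqrt j}\cdot\frac{jL}{\tau_N}\cdot L\lesssim\frac{L^2\sqrt\nu}{\tau_N}.$$
Finally, $\pm e_1\in UW$ gives $\omega(UW)\gtrsim1$, which yields the bound on $\nu$. ∎

### A.3 A Random Section

Suppose Theorem 2 fails. Then for some $\varepsilon\in(0,1)$ and infinitely many $d$,
$$\rho:=\rho(\mathcal A,W_d)<d^{-\varepsilon}\Gamma,\qquad\Gamma:=\Gamma(W_d).\tag{3}$$
We work with large $d$ in this set. Since $\rho\ge1$, we have $\Gamma>d^\varepsilon$.

Let $N$ attain the maximum defining $\Gamma$, and put $t=\tau_{\lceil\sqrt N\rceil}$, so that $\tau_N=t\Gamma$. By (2), $\Gamma\lesssim t$, and hence $\tau_N\gtrsim\Gamma^2$. Apply Lemma 1 and set $D=\lfloor\nu/3\rfloor$. Then
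$$D\gtrsim\Gamma^4/L^4,\qquad d^{3\varepsilon}\le D\le N/3\le d.\tag{4}$$

Let $V_1$ have columns $u_1,\dots,u_D$, and let $V_2$ have columns $u_{D+1},\dots,u_{3D}$. Let $U_1,U_2$ be the corresponding row blocks of $U$. Thus $U_1V_1=I$, $U_2V_2=I$, $U_1V_2=0$ and $U_2V_1=0$. Definition 2 and Lemma 1 give three properties. Here $\xi\in\{\pm1\}^D$ is uniform and $\circ$ is the entrywise product.

- **(P1)** $\mathbb E\|V_1(\xi\circ1_{\mathsf C})\|_W^2\lesssim t^2|\mathsf C|$ whenever $|\mathsf C|\le\lceil\sqrt D\rceil$.
- **(P2)** $\mathbb E\|V_2g\|_W^2\lesssim t^2\Gamma^2D$.
- **(P3)** $\omega(U_1W)$ and $\omega(U_2W)$ are $\lesssim L^2\sqrt D/(t\Gamma)$.

Draw a uniformly random isometry $Q:\mathbb R^D\to\mathbb R^{2D}$, independent of $\xi$, and define
$$J=V_1+\Gamma^{-1}V_2Q,\qquad Z=U_2-\Gamma^{-1}QU_1.$$
Direct multiplication gives
$$U_1J=I,\qquad ZJ=0,\qquad ZV_2=I.\tag{5}$$

**Lemma 2.** *(a) If $|\mathsf C|\le\lceil\sqrt D\rceil$, then $\mathbb E\|J(\xi\circ1_{\mathsf C})\|_W^2\lesssim t^2|\mathsf C|$.*

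*(b) There is a deterministic $r\asymp L^2/t$ such that, with probability $1-o(1)$,*
$$\|U_1w\|\le r\,(\|w\|_W+\|Zw\|_1)\qquad\text{for all }w\in\mathbb R^d.\tag{6}$$

*Proof.* (a) The $V_1$ term is bounded by (P1). The vector $Q(\xi\circ1_{\mathsf C})$ is uniform on the sphere of radius $\sqrt{|\mathsf C|}$. By (P2), the $V_2$ term has second moment
$$\Gamma^{-2}|\mathsf C|\,\frac{\mathbb E\|V_2g\|_W^2}{2D}\lesssim t^2|\mathsf C|.$$

(b) Put $w'=w-V_2Zw$. Then $Zw'=0$ and $U_1w'=U_1w$. The columns of $V_2$ lie in $W$, so $\|w'\|_W\le\|w\|_W+\|Zw\|_1$. Also, $U_2w'=\Gamma^{-1}QU_1w$ lies in the range of $Q$. Apply (F4) to $U_2W$ and use (P3):
$$\|U_1w\|=\Gamma\|U_2w'\|\lesssim\Gamma\,\frac{\omega(U_2W)}{\sqrt D}\,\|w'\|_W\lesssim\frac{L^2}t\|w'\|_W.\qquad∎$$

### A.4 The Instance and Its Data

Set
$$\delta=\varepsilon/4,\quad m=\lceil D/\Gamma^2\rceil,\quad q=\lfloor D/4\rfloor,\quad\kappa=\lceil m^{1/2-\delta}\rceil,\quad s=\lceil D^{1/2-\delta}\rceil.$$
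By (4), $D/\Gamma^2\gtrsim\sqrt D/L^2$, so $D^{1/3}\le m\le D$. Hence Assumption 2 applies to $\mathrm{BPC}(m,q,\kappa,s)$. Since $m\le2D/\Gamma^2$,
$$\frac{\kappa s}m\ge D^{-2\delta}\sqrt{D/m}\gtrsim d^{-\varepsilon/2}\,\Gamma.\tag{7}$$

**Lemma 3.** *An efficient map sends an input of $\mathrm{BPC}(m,q,\kappa,s)$ to a pair $(H,h)\in\{\pm1\}^{m\times D}\times\mathbb R^D$ whose law is within total variation $o(1)$ of the following.*

*Under the null, $\mathsf R=\mathsf C=\emptyset$. Under the alternative, $\mathsf R\subset[m]$ and $\mathsf C\subset[D]$ are uniform sets of sizes $\kappa$ and $s$. Given these sets, $H$ equals one on $\mathsf R\times\mathsf C$ and has independent uniform signs elsewhere, and $h\sim\mathcal N(1_{\mathsf C}/L,I)$ is independent of $H$.*

*Proof.* Draw a uniform $b\in\{\pm1\}^D$. With probability $1-o(1)$ it has at least $q$ positive entries. Place the input columns at uniformly random distinct positions among those entries. Fill the other columns of $H$ with fresh signs. Under the null, $H$ is uniform and independent of $b$.

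Under the alternative, compare with the ideal law in which $\mathsf C$ is uniform and $b$ is independent of $H$ given $(\mathsf R,\mathsf C)$, equal to one on $\mathsf C$ and uniform elsewhere. In both laws, given $b$, the set $\mathsf C$ is a uniform $s$-subset of the positive entries. The conditional laws of $(\mathsf R,H)$ given $(b,\mathsf C)$ also agree. So only the marginals of $b$ differ. Let $\mathsf C'$ be an independent copy of the ideal $\mathsf C$. The $\chi^2$ divergence of the ideal marginal from the uniform one is
$$\mathbb E\,2^{|\mathsf C\cap\mathsf C'|}-1=\mathbb E\sum_{\mathsf I\subset\mathsf C}\Pr(\mathsf I\subset\mathsf C')-1\le(1+s/D)^s-1=o(1).$$

It remains to convert $b$ to $h$. Let $\varphi_\mu$ be the $\mathcal N(\mu,1)$ density, and take $\mu=1/L$. If $b_i=1$, draw $h_i$ from $\varphi_\mu$. Otherwise draw it from $(2\varphi_0-\varphi_\mu)_+/(1+\eta)$, where
$$\eta=\int(\varphi_\mu-2\varphi_0)_+\le\Pr\big(g_1>L\log2-\tfrac1{2L}\big)=e^{-\Omega(L^2)}.$$
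The equal mixture of these two laws is within $\eta$ of $\varphi_0$ in $L_1$. The total error is at most $D\eta=o(1)$. The second law is sampled by rejection from $\varphi_0$, with acceptance probability at least $1/2$. Stopping after $d$ trials per coordinate adds $o(1)$ error. ∎

From now on we use the ideal law in Lemma 3, with $\xi$ and $Q$ drawn independently. Put
$$v=\xi\circ1_{\mathsf C},\qquad B=H\operatorname{diag}(\xi)=1_{\mathsf R}v^\top+B_0.$$
Given $(\mathsf R,\mathsf C,\xi)$, the matrix $B_0$ is zero on $\mathsf R\times\mathsf C$ and has independent uniform signs elsewhere. With $\sigma=3/(t\sqrt s)$, define
$$n=D^4,\qquad S=\frac1n\big(\sigma^{-2}U_1^\top U_1+D^2Z^\top Z\big),\qquad T=U_1^\top B^\top BU_1.\tag{8}$$

Here $T\ne0$ because $U_1$ is onto. The radius of a symmetric set is $\lesssim$ its width. So (P3) shows that $\|U_1w\|^2$ and $\|Zw\|^2$ are $\lesssim L^4D/t^2$ on $W$. Thus $n\|w\|_S^2\lesssim L^4D^3$ on $W$, and Assumption 1 holds for large $d$.

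A source covariate can be written as
$$x_i=n^{-1/2}\big(\sigma^{-1}U_1^\top g^{(i)}+D\,Z^\top\tilde g^{(i)}\big),\tag{9}$$
with independent standard Gaussian vectors $g^{(i)}\in\mathbb R^D$ and $\tilde g^{(i)}\in\mathbb R^{2D}$. Define the planted parameter
$$w^\circ=\frac{Jv}{Lt\sqrt s}.$$
It is zero under the null.

**Lemma 4.** *Without knowing $\mathsf R$ or $\mathsf C$, one can efficiently generate a sample whose conditional law given $(H,\xi,Q,\mathsf R,\mathsf C)$ is within total variation $o(1)$ of the regression model (8) with parameter $w^\circ$.*

*Proof.* Let $a=(\xi\circ h)/(t\sqrt s)$. By (5), conditionally, $a\sim\mathcal N(U_1w^\circ,\sigma^2I/9)$. Generate covariates by (9), and let $G$ have rows $g^{(i)}$. Since $n\ge D$, we have $\|G\|\le3\sqrt n$ with probability $1-o(1)$. On this event output
$$y=\frac{Ga}{\sigma\sqrt n}+e,\qquad e\sim\mathcal N\Big(0,\ I-\frac{GG^\top}{9n}\Big).$$
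Given the covariates, $y$ is Gaussian with covariance $I$ and mean $GU_1w^\circ/(\sigma\sqrt n)$. Because $Zw^\circ=0$, this mean equals $(\langle x_i,w^\circ\rangle)_{i\le n}$. ∎

### A.5 Minimax Upper Bound

Let $K=\{\alpha\in U_1W:\|\alpha\|\le r\}$, which is a deterministic set. Let $\mathcal E$ be the event that (6) holds, that $w^\circ\in W$, and that
$$\sup_{\alpha\in K}\|B_0\alpha\|\le L^3\sqrt m/t.\tag{10}$$

**Lemma 5.** *Under either hypothesis, $\Pr(\mathcal E)=1-o(1)$. On $\mathcal E$, the instance (8) has $\mathcal R^*\lesssim L^6m/t^2$.*

*Proof.* Lemma 2(b) gives (6). Lemma 2(a) and Markov's inequality give $\Pr(w^\circ\notin W)\lesssim L^{-2}$. Filling the zeros of $B_0$ with fresh signs can only increase the expected supremum in (10), by Jensen's inequality. So (F5), (P3) and $\sqrt D/\Gamma\le\sqrt m$ give
$$\mathbb E\sup_{\alpha\in K}\|B_0\alpha\|\lesssim r\sqrt m+\omega(U_1W)\lesssim L^2\sqrt m/t.$$
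Markov's inequality now proves the first claim.

Fix an outcome in $\mathcal E$. The instance and the vector $v$ are now fixed. The infimum defining $\mathcal R^*$ therefore includes estimators that use $v$.

Let $w^*\in W$ be arbitrary. By (5), the Gaussian vectors in (9) are functions of $x_i$:
$$g^{(i)}=\sigma\sqrt n\,J^\top x_i,\qquad\tilde g^{(i)}=D^{-1}\sqrt n\,V_2^\top x_i.$$
Form
$$\hat a=\frac\sigma{\sqrt n}\sum_ig^{(i)}y_i,\qquad\hat z=\frac1{D\sqrt n}\sum_i\tilde g^{(i)}y_i.$$
If $y=\langle g,\theta\rangle+\epsilon$ with $\|\theta\|\le1$, then
$$\mathbb E[gy]=\theta,\qquad\operatorname{Cov}(gy)=(1+\|\theta\|^2)I+\theta\theta^\top\preceq3I.\tag{11}$$
Hence $\hat a$ and $\hat z$ have means $U_1w^*$ and $Zw^*$. Their covariances are at most $3\sigma^2I$ and $3D^{-2}I$.

Let $\tilde w$ minimize over $W$ the function
$$\Psi(w)=\|Zw-\hat z\|_1+t\,|\langle v,U_1w-\hat a\rangle|,$$
and put $\zeta=\Psi(w^*)$. The two terms of $\zeta$ have second moments at most $12$ and $3t^2\sigma^2s=27$. Thus $\mathbb E\zeta^2\lesssim1$.

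The error $\Delta=\tilde w-w^*$ satisfies
$$\|\Delta\|_W\le2,\qquad\|Z\Delta\|_1+t\,|\langle v,U_1\Delta\rangle|\le\Psi(\tilde w)+\Psi(w^*)\le2\zeta.$$
By (6), $U_1\Delta\in2(1+\zeta)K$. Therefore (10) yields
$$\|\Delta\|_T\le\sqrt\kappa\,|\langle v,U_1\Delta\rangle|+\|B_0U_1\Delta\|\le\frac{2\zeta\sqrt\kappa+2(1+\zeta)L^3\sqrt m}t.$$
Square, take expectations and use $\kappa\le m$. ∎

### A.6 Proof of Theorem 2

Given a biclique input, build the instance (8) and the sample of Lemma 4. Run $\mathcal A$ to obtain $\hat w$. Declare the alternative if
$$\|\hat w\|_T^2>\Theta:=\frac{\kappa s}{4L^2t^2}.$$

Under the null, $w^\circ=0$. Under the alternative, $(Bv)_i=s$ for every $i\in\mathsf R$, so
$$\|w^\circ\|_T^2=\frac{\|Bv\|^2}{L^2t^2s}\ge4\Theta.$$
In either case, an error of the test implies $\|\hat w-w^\circ\|_T^2\ge\Theta$.

Condition on an outcome in $\mathcal E$. Then $w^\circ\in W$, so in the exact regression model $\mathcal A$ has risk at most $\rho\mathcal R^*$ at $w^\circ$. Markov's inequality, Lemma 5, (3) and (7) bound the error probability by
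$$\frac{\rho\,\mathcal R^*}\Theta\lesssim d^{-\varepsilon}\Gamma L^8\frac m{\kappa s}\lesssim L^8d^{-\varepsilon/2}=o(1).$$
The complement of $\mathcal E$ and the approximations in Lemmas 3 and 4 add $o(1)$.

The test runs in time polynomial in $d$, and hence in $q$ by (4). Its advice consists of $d,U_1,U_2,t,\Gamma$ and the advice of $\mathcal A$. Pass to a subsequence on which $q$ is strictly increasing, so that the input size determines the advice. The test contradicts Assumption 2. ∎

**Remark 4.** For the $\ell_p$ ball with $p<2$, properties (P1)–(P3) hold with $u_i=e_i$, $D=\lfloor d/3\rfloor$ and $t=\Gamma=D^{\frac1{2p}-\frac14}$. The reduction then needs no advice of its own.

### A.7 Proof of Theorem 3

Let $N_i=\lceil d^{2^{-i}}\rceil$, so that $N_0=d$ and $N_{i+1}=\lceil\sqrt{N_i}\rceil$. By (F1), the definition of $\Gamma$ and (2),
$$\tau^2\lesssim\tau_d^2\le\Gamma^{2k}\tau_{N_k}^2\le2\,\Gamma^{2k}d^{2^{-k}}.$$
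Theorem 2 gives $\Gamma\le\rho(\mathcal A,W_d)\,d^{o(1)}$. Together with Proposition 1, proved in Section B.1, this yields (1).

Part 1 follows because $k$ is arbitrary. For part 2, take $k=\lceil\log_2(2/a)\rceil$, for which $(a-2^{-k})/(2k)\ge a/(4k)$. ∎

## B Proofs of Optimality in Sections 3.3 and 5

### B.1 Proof of Proposition 1

The next lemma follows the Gaussian-prior argument of Juditsky and Nemirovski (2018). Define
$$f(A,F)=\big\langle T,\ (I-AS)F(I-AS)^\top+n^{-1}ASA^\top\big\rangle.$$

**Lemma 6.** *Let $\mathcal F$ be a compact convex set of positive semidefinite matrices that contains $ww^\top$ for all $w\in W$. Let $\ell^2=\max_{F\in\mathcal F}\mathbb E\|F^{1/2}g\|_W^2$. Then*
$$\mathcal R(\hat w_A)\le3\max_{F\in\mathcal F}f(A,F),\qquad\min_A\max_{F\in\mathcal F}f(A,F)\lesssim\ell^2\,\mathcal R^*,$$
*where the minimum is over $\|A\|\le n\max_{F\in\mathcal F}\|F\|$.*

*Proof.* By (11) and Assumption 1, $x_iy_i$ has mean $Sw^*$ and covariance at most $3S$. This gives the first inequality.

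Put
$$\Sigma(F,\Lambda)=F^{1/2}(I+F^{1/2}\Lambda F^{1/2})^{-1}F^{1/2},\qquad\Phi(F,\Lambda)=\langle T,\Sigma(F,\Lambda)\rangle.$$
For fixed $F$, the quadratic $f(\cdot,F)$ has minimum $\Phi(F,nS)$. It is attained at $A=n\Sigma(F,nS)$, whose norm is at most $n\|F\|$. By the minimax theorem, $\min_A\max_Ff=\max_F\Phi(F,nS)$.

Fix $F\in\mathcal F$ and draw $w\sim\mathcal N(0,F')$ with $F'=F/(24\ell^2)$. Markov's inequality gives $\Pr(w\notin W)\le1/24$. Given the design matrix $X$ and the labels, the posterior is Gaussian with covariance $\Sigma(F',X^\top X)$. Write $\Phi_X=\Phi(F',X^\top X)$.

A centered Gaussian vector $z$ satisfies $\mathbb E\|z\|_T^4\le3(\mathbb E\|z\|_T^2)^2$. The Anderson and Paley–Zygmund inequalities therefore give, for every estimator,
$$\Pr\big(\|\hat w-w\|_T^2\ge\Phi_X/2\ \big|\ X\big)\ge1/12.$$
Intersecting with $\{w\in W\}$ leaves conditional probability at least $1/24$. Hence
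$$48\,\mathcal R^*\ge\mathbb E\,\Phi_X\ge\Phi(F',nS)\ge\frac{\Phi(F,nS)}{24\ell^2}.$$
The middle step uses operator convexity of the inverse. The last uses $\ell\ge1$ and $f(A,cF)\ge c\,f(A,F)$ for $0\le c\le1$. ∎

Take $\mathcal F=\operatorname{conv}\{ww^\top:w\in W\}$. If $F=\sum_ip_iw_iw_i^\top$ is a convex combination, then $F^{1/2}g$ has the law of $\sum_i\sqrt{p_i}\,g_iw_i$. Thus $\ell\le\tau$, and Proposition 1 follows. ∎

### B.2 Proof of Theorem 4

In the vector case, let $\phi(j)=\|e_1+\dots+e_j\|_W$. In the matrix case, let $\phi(j)$ be the norm of a rank-$j$ orthogonal projection. Rescale so that $\phi(1)=1$, and define the nonincreasing sequence
$$\beta_j=\frac1j\sum_{i\le j}\phi(i)^{-2}.$$

For $i\le j$, split $j$ coordinates, or diagonal entries, into $\lceil j/i\rceil$ blocks of size at most $i$. Giving the blocks random signs shows that $\phi(j)^2\lesssim\tau^2(j/i)\,\phi(i)^2$. Summing over $i$ gives
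$$\phi(j)^2\beta_j\lesssim\tau^2L.\tag{12}$$

*Vectors.* Let $\mathcal F$ consist of all $F\succeq0$ whose $j$ largest diagonal entries sum to at most $j\beta_j$, for every $j$. The $j$-th largest absolute entry of any $w\in W$ is at most $1/\phi(j)$. So $ww^\top\in\mathcal F$.

For $F\in\mathcal F$, sort the coordinates of $F^{1/2}g$ by decreasing variance and group the ranks into intervals $[2^a,2^{a+1})$. Group $a$ has at most $2^a$ coordinates, each of variance at most $\beta_{2^a}$. Its $W$-norm is at most $\phi(2^a)$ times its largest absolute entry. By (12), this has root mean square $\lesssim\tau L$. Summing over groups gives $\ell\lesssim\tau L^2$.

*Matrices.* Let $\Xi$ be the centered Gaussian matrix with covariance $F$. Both $\mathbb E\,\Xi\Xi^\top$ and $\mathbb E\,\Xi^\top\Xi$ are linear in $F$. Define $\mathcal F$ by requiring that the $j$ largest eigenvalues of each sum to at most $j\beta_j$, for every $j$. The $j$-th singular value of $w\in W$ is at most $1/\phi(j)$, so $\mathcal F$ meets the hypothesis of Lemma 6.

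Split the two eigenbases into dyadic groups as above, with projections $P_a$ and $P'_b$. Let $j=2^{\min(a,b)}$. The block $\Xi_{ab}=P_a\Xi P'_b$ has rank at most $j$. The bound for Gaussian matrix series (Tropp, 2015, Chapter 4) gives
$$\mathbb E\|\Xi_{ab}\|^2\lesssim L\max\big\{\|\mathbb E\,\Xi_{ab}\Xi_{ab}^\top\|,\ \|\mathbb E\,\Xi_{ab}^\top\Xi_{ab}\|\big\}\le L\beta_j.$$
Now use $\|\Xi_{ab}\|_W\le\phi(j)\|\Xi_{ab}\|$ and (12), and sum over $O(L^2)$ blocks. This gives $\ell\lesssim\tau L^3$.

*Computation.* In both cases $\mathcal F$ has an explicit semidefinite description in terms of the values $\phi(j)$, and $\|F\|\le d$ on $\mathcal F$. The problem in Lemma 6 is therefore a convex program over $\|A\|\le nd$.

Since $W$ contains the Euclidean ball of radius $d^{-1/2}$, we have $\|S\|\le d$. Take $w$ of length $d^{-1/2}$ along a top eigenvector of $T$. The optimal value is at least
$$\Phi(ww^\top,nS)=\frac{\|w\|_T^2}{1+n\|w\|_S^2}\ge\frac{\|T\|}{d(n+1)}.$$
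After normalizing $\|T\|=1$, inverse-polynomial additive accuracy thus gives a factor-two solution. The ellipsoid method finds one in polynomial time. Lemma 6 now gives the stated risk bound.

This proves that condition 3 implies condition 2. Condition 2 trivially implies condition 1. Condition 1 implies condition 3 by (1), since $k$ is arbitrary. ∎

### B.3 Proofs of Corollaries 5 and 6

*Corollary 5.* By (2), the sequence $\sqrt{\pi/2}\,\tau_N(\mathcal X)$ is nondecreasing and submultiplicative. Fekete's lemma shows that $\gamma$ exists. Proposition 1 and (F1) give $\rho_{\rm pre}\lesssim\tau_d(\mathcal X)^2=d^{2\gamma+o(1)}$.

For the lower bound, choose a $d$-dimensional subspace containing $d$ vectors that attain $\tau_d(\mathcal X)$ within a factor of two. Its unit ball has
$$\Gamma\ge\frac{\tau_d(\mathcal X)}{2\,\tau_{\lceil\sqrt d\rceil}(\mathcal X)}=d^{\gamma/2-o(1)}.$$
Apply Theorem 2. ∎

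*Corollary 6.* We use the classical type estimates for these spaces. For $p\ge2$, both families have $\tau\lesssim\sqrt L$, and Theorem 4 applies.

For $p<2$, both families have type $p$ with a bounded constant, so $\tau_N\lesssim N^{1/p-1/2}$. For $N\le j$, coordinate vectors or diagonal matrix units give the reverse inequality. Taking $N=j$ gives $\Gamma\gtrsim j^{\frac1{2p}-\frac14}$. Since $d\le j^2$, Theorem 2 completes the proof. ∎
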